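# A DIRECT PROOF OF THE KKT CONDITIONS FOR MULTIOBJECTIVE FRACTIONAL PROGRAMMING, VIA A POINT OF LEAST NORM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the Karush-Kuhn-Tucker theorem of Alavi Hejazi and Nobakhtian for local weak efficient solutions of multiobjective fractional problems. The hypotheses are theirs: the numerators and negated denominators are locally Lipschitz and have bounded upper semi-regular convexificators, the inequality constraints have upper semi-regular convexificators, the equality constraints are locally Lipschitz, and the generalized Abadie constraint qualification holds. The proof takes the shortest residual of the multiplier rule and shows that it is zero. It uses no scalarized problem or calculus rule for convexificators, and it invokes no separation theorem or theorem of the alternative.

## 1. Introduction

In multiobjective fractional programming, several ratios are minimized over one feasible set. The problem studied here, called MFP, is

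$$
\begin{aligned}
\min\quad & \left(\frac{f_1(x)}{k_1(x)},\dots,\frac{f_p(x)}{k_p(x)}\right)\\
\text{s.t.}\quad & g_j(x)\le 0,\quad j\in J:=\{1,\dots,q\},\\
& h_i(x)=0,\quad i\in I:=\{1,\dots,r\}.
\end{aligned}
$$

All functions map $\mathbb R^m$ to $\mathbb R$, each $h_i$ is locally Lipschitz, and $f_l\ge0$, $k_l>0$ for $l\in L:=\{1,\dots,p\}$.

Convexificators [6, 14] allow multiplier rules to be stated with sets that may be nonconvex and smaller than the Clarke subdifferential. Alavi Hejazi and Nobakhtian [1, Theorem 3.5] obtained such a Karush-Kuhn-Tucker (KKT) rule for MFP under an Abadie-type constraint qualification. They pass to a scalar problem with a max-function as objective, construct a convexificator of that function from sum and max rules, and apply strong separation. For convex, nonfractional problems, Goberna and Kanzi [12, Theorem 2] give a more direct argument, based on polar cones and strong separation. Related results with convexificators appear in [9, 10, 13].

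Our aim is to prove the full theorem of [1] from a single elementary inequality. Let $M$ be the set of all residuals of the KKT inclusion, and let $w$ be its point of least norm. Then $\langle z-w,w\rangle\ge0$ for every $z\in M$. One choice of $z$ shows that $-w$ satisfies the linearized constraints. Another shows that $-w$ decreases every ratio unless $w=0$.

Points of least norm are a classical tool, and we borrow the idea. They give descent directions in Clarke [3, Proposition 6.2.4], Fliege and Svaiter [8], and Gebken and Peitz [11]. Similar arguments prove Farkas' lemma [4] and the differentiable Fritz John rule [7]. The closest construction is that of Attouch, Garrigos and Goudou [2, Section 1.2], who trace it to Henry, Cornet and Smale. For convex problems, they take the point of least norm in the sum of the normal cone and the convex hull of the objective subdifferentials. They prove that its negative is tangent by Moreau's decomposition theorem, and they obtain the necessary optimality condition separately, by separation. Here the construction is applied to the cone generated by the constraints and proves the nonconvex multiplier rule itself. As in [1], we handle the ratios by the parametric device of Dinkelbach [5] and use the usual Lipschitz estimate along a tangent sequence.

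Section 2 fixes the notation and states the two textbook facts that we use. Section 3 contains the theorem, its proof, a comparison with the earlier arguments, and two examples.

## 2. Preliminaries

The norm on $\mathbb R^m$ is Euclidean. We write $\operatorname{cl}B$ and $\operatorname{co}B$ for the closure and the convex hull of a set $B$. The convex cone generated by a nonempty set $B$ is

$$
\operatorname{cone}B=\bigcup_{\mu\ge0}\mu\operatorname{co}B. \tag{1}
$$

A sum of sets over an empty index set is $\{0\}$. The contingent cone of a set $S$ at $x\in S$ is

$$
T(S,x):=\{v:\ \exists\, t_n\downarrow0,\ v_n\to v\ \text{ with } x+t_nv_n\in S\ \text{ for all } n\}.
$$

The upper Dini derivative of $f:\mathbb R^m\to\mathbb R$ is

$$
f^+(x;v):=\limsup_{t\downarrow0}\frac{f(x+tv)-f(x)}{t}.
$$

It is finite when $f$ is Lipschitz near $x$. Following [6, 14], a closed set $\partial^*f(x)\subseteq\mathbb R^m$ is called an *upper semi-regular convexificator* of $f$ at $x$ if

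$$
f^+(x;v)\le\sup_{\xi\in\partial^*f(x)}\langle\xi,v\rangle\qquad\text{for all }v\in\mathbb R^m. \tag{2}
$$

Taking $v=0$ shows that such a set is nonempty.

For a locally Lipschitz function $h$, the Clarke derivative and subdifferential are

$$
h^\circ(x;v):=\limsup_{y\to x,\ t\downarrow0}\frac{h(y+tv)-h(y)}{t},\qquad
\partial_Ch(x):=\{\xi:\langle\xi,v\rangle\le h^\circ(x;v)\ \text{ for all } v\}.
$$

We quote only the following two facts. The proof in [1] needs both of them as well.

**(F1)** If $h$ is locally Lipschitz, then $\partial_Ch(x)$ is nonempty, compact and convex, and $h^\circ(x;v)=\max_{\xi\in\partial_Ch(x)}\langle\xi,v\rangle$ for all $v$ [3, Proposition 2.1.2].

**(F2)** The convex hull of a compact subset of $\mathbb R^m$ is compact [15, Theorem 17.2].

From now on $S$ is the feasible set of MFP, and $J(\bar x):=\{j\in J:g_j(\bar x)=0\}$. A point $\bar x\in S$ is a *local weak efficient solution* if it has a neighborhood containing no $x\in S$ with

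$$
\frac{f_l(x)}{k_l(x)}<\frac{f_l(\bar x)}{k_l(\bar x)}\qquad\text{for all } l\in L.
$$

## 3. Karush-Kuhn-Tucker necessary optimality conditions

We first recall the constraint qualification of [1]. The linearized cone at $\bar x\in S$ is

$$
L(S,\bar x):=\{v:\ g_j^+(\bar x;v)\le0\ \ (j\in J(\bar x)),\quad h_i^\circ(\bar x;v)\le0,\ h_i^\circ(\bar x;-v)\le0\ \ (i\in I)\}.
$$

**Definition 3.1.** The *generalized Abadie constraint qualification* (GACQ) at $\bar x$ is the inclusion $L(S,\bar x)\subseteq T(S,\bar x)$.

The next result is [1, Theorem 3.5]. The functions $g_j$ may be discontinuous, and their convexificators may be unbounded.

**Theorem 3.2.** *Let $\bar x$ be a local weak efficient solution of MFP at which GACQ holds. Let $\partial^*f_l(\bar x)$, $\partial^*(-k_l)(\bar x)$ and $\partial^*g_j(\bar x)$ be upper semi-regular convexificators of $f_l$, $-k_l$ and $g_j$ at $\bar x$. For every $l\in L$, suppose that $f_l$ and $k_l$ are locally Lipschitz and that $\partial^*f_l(\bar x)$ and $\partial^*(-k_l)(\bar x)$ are bounded. Put*

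$$
\rho_l:=\frac{f_l(\bar x)}{k_l(\bar x)},\qquad A_l:=\partial^*f_l(\bar x)+\rho_l\,\partial^*(-k_l)(\bar x),
$$

$$
\Delta:=\sum_{j\in J(\bar x)}\operatorname{cone}\partial^*g_j(\bar x)+\sum_{i\in I}\operatorname{cone}\partial_Ch_i(\bar x)+\sum_{i\in I}\operatorname{cone}\bigl(-\partial_Ch_i(\bar x)\bigr).
$$

*Then there are $\alpha_l\ge0$ with $\sum_{l\in L}\alpha_l=1$ for which the following hold.*

*(i) $\displaystyle 0\in\sum_{l\in L}\alpha_l\operatorname{co}A_l+\operatorname{cl}\Delta$.*

*(ii) If $\Delta$ is closed, there are $\mu_j\ge0$ $(j\in J(\bar x))$ and $\gamma_i,\nu_i\ge0$ $(i\in I)$ with*

$$
0\in\sum_{l\in L}\alpha_l\operatorname{co}A_l+\sum_{j\in J(\bar x)}\mu_j\operatorname{co}\partial^*g_j(\bar x)+\sum_{i\in I}\gamma_i\,\partial_Ch_i(\bar x)-\sum_{i\in I}\nu_i\,\partial_Ch_i(\bar x).
$$

**Proof.** (i) The sets $A_l$ are nonempty and compact. By (F2),

$$
M:=\operatorname{co}(A_1\cup\dots\cup A_p)+\operatorname{cl}\Delta
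$$

is the sum of a compact convex set and a closed convex cone. Hence it is closed and convex, and it has a point $w$ of least norm. We show that $w=0$.

For $z\in M$, the quadratic $t\mapsto\|w+t(z-w)\|^2$ attains its minimum over $[0,1]$ at $t=0$, so $\langle z-w,w\rangle\ge0$. The set $M$ contains every $\xi\in A_l$ and every $w+\eta$ with $\eta\in\Delta$. With $v:=-w$, these two choices of $z$ give

$$
\langle\xi,v\rangle\le-\|w\|^2\qquad(\xi\in A_l,\ l\in L), \tag{3}
$$

$$
\langle\eta,v\rangle\le0\qquad(\eta\in\Delta). \tag{4}
$$

The cone $\Delta$ contains $\partial^*g_j(\bar x)$ for $j\in J(\bar x)$ and $\pm\partial_Ch_i(\bar x)$ for $i\in I$. So (4), (2) and (F1) give $v\in L(S,\bar x)$. By GACQ, there are points $x_n=\bar x+t_nv_n\in S$ with $t_n\downarrow0$ and $v_n\to v$.

The function $\varphi_l:=f_l-\rho_lk_l$ vanishes at $\bar x$. It is Lipschitz near $\bar x$, so $\varphi_l(x_n)=\varphi_l(\bar x+t_nv)+o(t_n)$. Using $\rho_l\ge0$, (2) and (3), we obtain

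$$
\limsup_{n\to\infty}\frac{\varphi_l(x_n)}{t_n}
\le f_l^+(\bar x;v)+\rho_l\,(-k_l)^+(\bar x;v)
\le\sup_{\xi\in A_l}\langle\xi,v\rangle
\le-\|w\|^2. \tag{5}
$$

If $w\ne0$, then for all large $n$ and all $l\in L$ we have $\varphi_l(x_n)<0$, that is, $f_l(x_n)/k_l(x_n)<\rho_l$. Since $x_n\to\bar x$, this contradicts local weak efficiency. Thus $w=0$.

Consequently some convex combination of points of $A_1\cup\dots\cup A_p$ lies in $-\operatorname{cl}\Delta$. Assign each of these points to one set $A_l$ containing it, and let $\alpha_l$ be the total weight assigned to $A_l$. The corresponding terms add up to an element of $\alpha_l\operatorname{co}A_l$, which is $\{0\}$ when $\alpha_l=0$. This proves (i).

(ii) Replace $\operatorname{cl}\Delta$ by $\Delta$ in (i), apply (1) to each summand of $\Delta$, and use the convexity of $\partial_Ch_i(\bar x)$. $\square$

**Remark 1.** The table shows what takes the place of each tool in the closest earlier arguments. Of these arguments, only that of [1] covers the nonconvex data of Theorem 3.2.

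| Earlier tool | In the proof above |
|---|---|
| Scalar max-problem and max rule for convexificators [1] | Not needed |
| Sum and scalar multiple rules for convexificators [1] | Subadditivity of $\limsup$ in (5) |
| Strong separation, with an analysis of the separating constants [1] or with polar cones [12] | The derivative of a quadratic at $t=0$ |
| Moreau decomposition, to show that the direction is tangent [2] | The choice $z=w+\eta$, followed by GACQ |
| Formula for the convex hull of a union [1, Lemma 3.4] | Grouping the terms of one sum |

**Remark 2.** Efficiency is not used until after (5). At any feasible point satisfying the other hypotheses, the point $w$ therefore settles an alternative. Either $w=0$ and (i) holds, or $-w$ is the direction of a feasible sequence along which every ratio is eventually smaller than at $\bar x$.

The inequality $\langle z-w,w\rangle\ge0$ also underlies the usual Euclidean proof of the separation theorem. Some step of this kind is unavoidable. Our first example shows that Theorem 3.2 itself implies both a separation statement and (F2).

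**Example 1.** Let $A\subseteq\mathbb R^m$ be nonempty and compact, let $K$ be a closed convex cone, and put $K_1:=\{\eta\in K:\|\eta\|\le1\}$. Take $p=q=1$, no equality constraints, $\bar x=0$, and

$$
f_1(x):=\exp\Bigl(\max_{a\in A}\langle a,x\rangle\Bigr),\qquad k_1(x):=1,\qquad g_1(x):=\max_{\eta\in K_1}\langle\eta,x\rangle.
$$

The sets $A$, $\{0\}$ and $K_1$ are upper semi-regular convexificators of $f_1$, $-k_1$ and $g_1$ at $0$. Thus $A_1=A$ and $\Delta=K$. GACQ holds because $L(S,0)=S=T(S,0)$.

If $0\notin\operatorname{co}A+K$, the theorem says that $0$ is not a local weak efficient solution. Hence some $x$ satisfies

$$
\max_{a\in A}\langle a,x\rangle<0\qquad\text{and}\qquad\langle\eta,x\rangle\le0\quad(\eta\in K).
$$

This strongly separates $\operatorname{co}A$ from $-K$. Taking $K=\{0\}$ and translating $A$, we see that no point outside $\operatorname{co}A$ lies in its closure. As $\operatorname{co}A$ is bounded, (F2) follows.

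We close with an example of both cases of Remark 2.

**Example 2.** On $\mathbb R^2$, let $\bar x=0$ and

$$
f_1(x):=1+\max\{0,x_1\},\qquad f_2(x):=e^{-x_1},\qquad k_1(x)=k_2(x):=e^{x_2}.
$$

Take $\partial^*f_1(0)=\{(0,0),(1,0)\}$, and use gradients for the smooth functions. Then $A_1=\{(0,-1),(1,-1)\}$ and $A_2=\{(-1,-1)\}$. We impose one linear inequality, so GACQ holds.

First let $g_1(x):=x_1+2x_2$. If both ratios are less than $1$, then $x_2>0$ and $x_1+x_2>0$, so $g_1(x)>0$. Hence $0$ is weak efficient. Accordingly $w=0$, with $\alpha_1=\alpha_2=\mu_1=\frac12$:

$$
\tfrac12(0,-1)+\tfrac12(-1,-1)+\tfrac12(1,2)=(0,0).
$$

Now let $g_1(x):=2x_1+x_2$. Then $M=([-1,1]\times\{-1\})+\operatorname{cone}\{(2,1)\}$ and $w=(\frac15,-\frac25)$. The points $-tw$ with $t>0$ are feasible, and the two ratios there equal $e^{-2t/5}$ and $e^{-t/5}$. Both are less than $1$.
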